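# Confidence Intervals Given the Label Counts in Adaptive Human Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy that adaptively divides a labeling budget among AI-assisted tasks leaves a visible record: the number of labels bought for each task. Ye, Lyu, and Tao (2026) found that standard intervals undercover badly on tasks that received few labels. We ask how long an interval must be to keep its coverage in every bin of label counts. For their TRD-UCB policy, with discrete responses and a skewed residual, the optimal length at budget $B$ is one of $B^{-1/2}$, $B^{-1/4}$, and $B^{-1/6}$, up to logarithms. The rate depends on what the AI prediction reveals about the size of its own error. If it reveals nothing, the optimal length has exact order $(\ln B/B)^{1/6}$, however accurate the predictor is. The lower bounds cover every interval that is valid given thresholds on the counts. One interval attains all three rates and has finite-sample coverage in every bin of width at least $\ln^2B$.

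## 1. Introduction

Prediction-powered inference combines many cheap AI predictions with a few human labels. When several tasks share a budget, more labels should go to tasks with a larger residual variance. The TRD-UCB policy of Ye, Lyu, and Tao (2026) learns these variances while labeling and has allocation regret $O(\ln B/B^2)$.

The final counts then depend on the labels that enter the estimates. Ye et al. tabulate coverage by terminal count for a practical version of their policy, pooling over survey questions. At $B=2{,}000$, nominal 95% plug-in intervals cover 36% of the time in the lowest bin, and moderated $t$ intervals cover 73% of the time. Sample sizes are usually printed beside estimates, so a reader can see which intervals to distrust. A guarantee of average coverage would not help that reader.

This leads to our question: *how short can a confidence interval be if its coverage must hold given the number of labels the policy chose to buy?*

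Conditioning on a low count favors samples with small squared residuals, and so acts like an exponential tilt of the population. If the residual is skewed, the tilt moves the mean. The analyst must therefore detect the tilt, and there are two ways to do so.

One uses the AI predictions, whose population distribution is known. A tilt of size $b$ shifts that distribution by order $b^m$, for an integer $m$ defined below. The shift is visible once $b^m$ exceeds $B^{-1/2}$.

The other uses the policy. A tilt of size $b$ has log-probability of order $-Bb^2$. A low count can also arise when a task opens with about $B^{2/3}$ identical labels and is neglected for most of the run. Beyond $b\approx B^{-1/6}$ this second explanation dominates, and it leaves a different trace in the data.

**Our contributions.** First, we prove that these two mechanisms limit every conditionally valid interval (Theorem 1). Second, we construct one interval that matches the resulting rates without knowing the regime (Theorem 2). Third, we give a closed-form correction for the fastest regime (Proposition 1). Table 1 summarizes the rates.

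**Table 1.** Optimal length for tasks with a common law, skewed residual $\varepsilon$, and prediction $S$.

| First nonconstant conditional moment of $\varepsilon^2$ | Lower bound | Upper bound |
|---|---|---|
| $E[\varepsilon^2\mid S]$ | $B^{-1/2}$ | $(\ln B/B)^{1/2}$ |
| $E[\varepsilon^4\mid S]$ | $B^{-1/4}$ | $(\ln B/B)^{1/4}$ |
| $E[\varepsilon^6\mid S]$ | $B^{-1/6}$ | $(\ln B/B)^{1/6}$ |
| A later one, or none | $(\ln B/B)^{1/6}$ | $(\ln B/B)^{1/6}$ |

### 1.1 Related Literature

**Adaptive allocation.** Carpentier et al. (2015) analyze UCB allocation across strata. Ye et al. (2026) extend it to the tuned residuals of PPI++ (Angelopoulos et al. 2023). Morikawa et al. (2026) prove a central limit theorem at the usual rate for a posterior-sampling rule. These guarantees average over the realized counts.

**Conditional inference.** Conditioning on an adaptive design is an established principle (Fithian et al. 2014, Marschner 2021). Two papers are closest to ours. Lane (2019) compares conditional and unconditional information and intervals in binary response-adaptive designs. Chen and Andrews (2023) derive optimal conditional procedures for batched experiments, where a final batch that does not affect the design preserves the usual rate. TRD-UCB has no such batch. Kivaranovic and Leeb (2021) show that certain selective intervals have infinite expected length, whereas our bounds concern the typical length of every valid interval. We know of no earlier determination of optimal rates for count-conditional intervals under a fully sequential allocation rule.

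**Methods we build on.** The use of known marginals to identify selection appears in Hirano et al. (2001) and Nevo (2003). Our expansion of the counts is in the spirit of nonlinear renewal theory (Lai and Siegmund 1977). Early bad luck is known to govern the tails of bandit algorithms (Fan and Glynn 2021). We also use probability-ordered tests (Sterne 1954) and the two-point argument for interval length (Low 1997).

**Organization of the paper.** Section 2 defines the problem, Section 3 states the results, and Section 4 gives examples. Section 5 concludes. The appendix contains the proofs.

## 2. Problem Formulation

### 2.1 Setting and Policy

There are $Q\ge2$ tasks with weights $w_q>0$ and label costs $c_q>0$. Task $q$ supplies i.i.d. pairs $Z_{q,i}=(Y_{q,i},S_{q,i})$, each a human label and an AI prediction. The streams are independent. The law $P_q$ is supported in a known finite set $\mathcal Z_q=\mathcal Y_q\times\mathcal S_q\subset[0,1]^2$.

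Predictions are cheap, so the marginal $\mu_q$ of $S_q$ is known. We take it to be positive on $\mathcal S_q$. The model $\mathcal P$ consists of all $P=(P_1,\dots,P_Q)$ with these marginals. Human-only sampling is the case $|\mathcal S_q|=1$.

Let $\theta_q=EY_q$, and let $\lambda_q^*$ minimize $\mathrm{Var}(Y_q-\lambda S_q)$ over $[0,1]$. The residual, rectification difficulty, and oracle count are

$$
\varepsilon_q=Y_q-\theta_q-\lambda_q^*(S_q-ES_q),\qquad A_q=E\varepsilon_q^2,\qquad n_q^*=\beta_qB,
$$

where $\beta_q=\sqrt{w_qA_q/c_q}\big/\sum_j\sqrt{w_jA_jc_j}$. Note that $\sum_qc_q\beta_q=1$.

Let $\widehat A_{q,s}$ be the minimum over $\lambda\in[0,1]$ of the sample variance of $Y-\lambda S$ in the first $s$ pairs of task $q$. TRD-UCB (Ye et al. 2026, Algorithm 1) first buys a fixed number $K\ge2$ of labels per task. When it holds $t$ labels, $n_q$ of them for task $q$, it selects the task that maximizes

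$$
\frac{w_q\big(\widehat A_{q,n_q}^{1/2}+r(t,n_q)\big)^2}{c_qn_q^2},\qquad
r(t,s)=R_1\sqrt{\frac{2\ln(2Q(t+1)^5/\delta_0)}{s-1}}+\frac{R_2}{t}. \tag{1}
$$

Here $R_1>0$, $R_2\ge0$, and $\delta_0\in(0,1)$ are fixed, and ties follow a fixed order. The policy stops when less than $c_{\max}=\max_qc_q$ remains. We write $N=(N_1,\dots,N_Q)$ for its terminal counts.

### 2.2 Validity Given the Counts

The target is $\theta_1$. Fix a proper subset $J$ of the tasks with $1\in J$. We condition on $N_J=(N_q)_{q\in J}$. The choice $J=\{1\}$ conditions on the task's own count. The choice $|J|=Q-1$ conditions on the whole allocation, since the budget fixes the last count up to a bounded error.

An *$h$-box* is a product over $q\in J$ of integer intervals, each containing at least $h$ integers. An interval $\mathcal C$ may depend on the whole history and on independent randomization. It is *$h$-valid* at level $1-\alpha$ if

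$$
P(\theta_1(P)\notin\mathcal C,\ N_J\in\mathcal B)\le\alpha\,P(N_J\in\mathcal B)
\quad\text{for all }P\in\mathcal P\text{ and all }h\text{-boxes }\mathcal B. \tag{2}
$$

The requirement weakens as $h$ grows. For $h=1$ it is coverage given the exact counts. For $h=\infty$ it involves only threshold events, such as $\{N_1\le k\}$.

### 2.3 The Detection Order

Define

$$
m_q=\min\{k\ge1:\ E[\varepsilon_q^{2k}\mid S_q]\text{ is not constant}\},
$$

with $m_q=\infty$ when $\varepsilon_q^2$ is independent of $S_q$. Partition the tasks into *groups*: the singletons $\{q\}$ for $q\in J$, and the complement $J^c$. The *detection order* is

$$
m=\min\Big\{m_1,\ \max_{G\ne\{1\}}\ \min_{q\in G}m_q\Big\}. \tag{3}
$$

For the own count, $m=\min_qm_q$. For the whole allocation, $m=\min\{m_1,\max_{q\ne1}m_q\}$.

## 3. Interval Design and Length Analysis

### 3.1 Interval Construction

Let $\mathbf T$ be the terminal table, whose entry $\mathbf T_q(z)$ counts the pairs of task $q$ equal to $z$. Put $\bar t=\lceil3B/c_{\min}\rceil$, where $c_{\min}=\min_qc_q$. There are at most $D=(\bar t+1)^{\sum_q|\mathcal Z_q|}$ possible tables. Set $h=\lceil\ln^2B\rceil$.

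After observing a table $T$, *retain* a law $P'\in\mathcal P$ if

$$
P'(\mathbf T=T)>\frac{\alpha}{D}\min_{\mathcal B}P'(N_J\in\mathcal B). \tag{4}
$$

The minimum is over boxes that contain the observed counts and have exactly $h$ integers per side. Let $\mathcal C^*$ be the closed convex hull of the values $\theta_1(P')$ of the retained laws.

### 3.2 Length Analysis

All problem constants and the true law $P$ are fixed as $B$ grows.

**Assumption 1.** $A_q>0$ for every $q$.

**Assumption 2.** Every $P_q$ is positive on $\mathcal Z_q$, and no $\varepsilon_q^2$ is constant.

The lower bound uses only Assumption 1, which is also made by Ye et al.

**Theorem 1.** *Let $\alpha<1/2$. Suppose that $P$ satisfies Assumption 1, $E\varepsilon_1^3\ne0$, and $m\ge2$. Put*

$$
d_B=\begin{cases}B^{-1/(2m)},&m=2,3,\\ (\ln B/B)^{1/6},&4\le m\le\infty.\end{cases}
$$

*For every $\zeta>0$ there is $c>0$ such that, for all large $B$, every $\infty$-valid interval satisfies*

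$$
P(|\mathcal C|\ge c\,d_B)\ge1-2\alpha-\zeta .
$$

**Theorem 2.** *The interval $\mathcal C^*$ is $\lceil\ln^2B\rceil$-valid at every feasible budget $B>1$. If $P$ satisfies Assumptions 1 and 2, there is $C<\infty$ such that*

$$
P\Big(|\mathcal C^*|\le C\,(\ln B/B)^{1/(2\min\{m,3\})}\Big)\to1 .
$$

For $m=1$, the lower bound $B^{-1/2}$ in Table 1 is the usual unconditional one. Under Assumptions 1 and 2, moving the law of $Y_1$ given $S_1$ by $a/\sqrt B$ changes the law of the history by $O(a)$ in total variation.

Both proofs rest on an expansion of the counts. Put

$$
\phi_q=\tfrac12(\varepsilon_q^2/A_q-1),\qquad M_q(s)=\sum_{i\le s}\phi_q(Z_{q,i}).
$$

Lemma 3 gives deterministic numbers $\nu_q$ and a single random number $\tau$ with

$$
N_q=\nu_q+M_q(N_q)+\beta_q\tau+O_P(\ln B)\qquad\text{for all }q. \tag{5}
$$

For Theorem 1, we tilt the tasks along $\phi_q$ so that $\tau$ cancels. The likelihood ratio is then nearly a product of monotone functions of the counts. This forces a valid interval to cover both the true and the tilted mean.

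For Theorem 2, we compare the observed table with other tables in the same box. Nearby tables show that every retained law is almost such a tilt. Tables produced by neglecting one task bound the size of the tilt. The known marginals give the remaining rates.

### 3.3 A Closed-Form Correction

On bins whose probability does not vanish, a simpler interval is available when $m_1=1$. Dropping the task index, define

$$
g(S)=E[\phi\mid S],\qquad
\gamma=\frac{E\,\mathrm{Cov}(Y,\phi\mid S)}{\mathrm{Var}\,g(S)},\qquad
f(S)=E[Y\mid S]+\gamma g(S).
$$

Let $\hat f$ be the empirical plug-in version of $f$, and set

$$
\tilde\theta_1=\frac1{N_1}\sum_{i\le N_1}\big(Y_{1,i}-\hat f(S_{1,i})\big)+\int\hat f\,d\mu_1 .
$$

This is a prediction-powered estimate whose residual is uncorrelated with the quantity that drives the allocation. Let $\widetilde{\mathcal C}$ be its Wald interval, based on the sample variance of $Y-\hat f(S)$.

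**Proposition 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $E\varepsilon_1^3\ne0$, there is a deterministic sequence $\bar\nu_1$ with the following property. The limiting coverage of the PPI++ Wald interval given $N_1\le\bar\nu_1-y\sqrt B$ tends to zero as $y\to\infty$.*

*(b) If $m_1=1$, then $\sqrt{N_1}(\tilde\theta_1-\theta_1)$ is asymptotically centered normal with variance*

$$
E\,\mathrm{Var}(Y\mid S)+\frac{\big(E\,\mathrm{Cov}(Y,\varepsilon^2\mid S)\big)^2}{\mathrm{Var}\big(E[\varepsilon^2\mid S]\big)}. \tag{6}
$$

*Moreover, $P(\theta_1\in\widetilde{\mathcal C},N_J\in\mathcal B)-(1-\alpha)P(N_J\in\mathcal B)\to0$ uniformly over boxes.*

## 4. Examples

In the first two examples all tasks have the same law, so $m=m_1$.

**Binary classification.** Let $Y,S\in\{0,1\}$ and $p_S=P(Y=1\mid S)$, with $0<p_0<p_1<1$. Then $\varepsilon=Y-p_S$ and $E[\varepsilon^2\mid S]=p_S(1-p_S)$. Hence $m=1$ unless $p_0=1-p_1$. In that symmetric case $m=\infty$, and

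$$
E\varepsilon^3=(1-2ES)\,p_0(1-p_0)(1-2p_0).
$$

Suppose $ES\ne1/2$. A classifier that is wrong 1% of the time for either output is then in the slowest regime. One that is wrong 10% of the time for one output and 40% for the other is in the fastest. The variance (6) diverges as a classifier approaches the symmetric case.

**Rating scales.** Let $Y\in\{0,\frac13,\frac23,1\}$, and let $S$ be a fair coin. Take the conditional laws $(.45,.15,.35,.05)$ and $(.35,.45,.05,.15)$. Both give $3Y$ mean 1 and variance 1. Their fourth central moments are $1.6$ and $2.8$, and $E(3\varepsilon)^3=0.6$. Thus $m=2$, and the intermediate rate occurs.

**Mixed portfolios.** A constant prediction has $m_q=\infty$. This is the case for 21 of the 68 survey questions studied by Ye et al. Given the whole allocation, the $(\ln B/B)^{1/6}$ lower bound applies to each such question with skewed answers. Given only the own count, Theorem 2 shows that a single task with $m_q=1$ restores the nearly parametric rate for every task.

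## 5. Conclusion

AI predictions have a second use in adaptive validation. Besides reducing variance, they can reveal how the allocation has distorted the labeled sample. When they do not, coverage given the counts costs a polynomial factor in interval length.

The results have limits. A logarithmic gap remains for $m\le3$. The lower bound applies to exact counts, but the upper bound needs bins of width $\ln^2B$. The constants depend on $P$, and $\mathcal C^*$ is built to establish the rates rather than for routine use. We treat finite response scales and the index (1), and do not analyze the practical index used in the experiments of Ye et al.

## Supplementary Appendix

Throughout, $B$ is large. Unsubscripted constants $c,C>0$ may change from line to line and depend only on $P$ and the fixed problem constants. Vector norms are Euclidean. We write

$$
\eta=\sqrt{\ln B/B},\qquad \rho=\eta^{1/3},\qquad L=B\rho^2=B^{2/3}(\ln B)^{1/3},\qquad \underline t=\tfrac12\min_qn_q^* .
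$$

### A. Expansion of the Counts

Generate $\bar t$ pairs per task in advance. The selection rule does not involve $B$, so we let it run past the budget, up to time $\bar t$. Maximizing (1) is equivalent to maximizing

$$
I_q(t,s)=\frac{n_q^*}{s}\cdot\frac{\widehat A_{q,s}^{1/2}+r(t,s)}{\sqrt{A_q}} .
$$

Define the scan statistics

$$
X_q=\max_{z\in\mathcal Z_q}\ \max_{0\le s<s'\le\bar t}\ \frac1{s'-s}\Big(\sum_{s<i\le s'}\big(\mathbf 1\{Z_{q,i}=z\}-P_q(z)\big)\Big)^2,\qquad X=\max_qX_q .
$$

Hoeffding's inequality and a union bound give

$$
P(X>x)\le CB^2e^{-2x}. \tag{7}
$$

If $X_q\le x$, then $|M_q(s')-M_q(s)|\le C\sqrt{x|s'-s|}$. The three lemmas below are deterministic and use only Assumption 1.

Fix an integer vector $k$ with total $t_0=\sum_qk_q\in[\underline t,\bar t/2]$, a level $\iota$, and a number $x$. Put $\kappa=c_{\min}/8$ and $\Delta(t)=Cx+\kappa|t-t_0|/(4Q)$. Task $q$ is *pinned* if, for all $t\in[\underline t,\bar t]$ and $s\in[K,\bar t]$,

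$$
B(I_q(t,s)-\iota)\ge\kappa(k_q-s)-\Delta(t)\quad\text{when }s\le k_q, \tag{8}
$$

$$
B(I_q(t,s)-\iota)\le\kappa(k_q-s)+\Delta(t)\quad\text{when }s\ge k_q. \tag{9}
$$

**Lemma 1.** *There is $a_0>0$ such that the following hold whenever $\ln B\le x\le a_0L$ and $X_q\le x$.*

*(a) If $t\ge\sqrt B$ and $K\le s\le n_q^*/2$, then $I_q(t,s)\ge3/2$.*

*(b) If $n_q^*/2\le s\le\bar t$, then $sI_q(t,s)=n_q^*\big[1+M_q(s)/s+r(t,s)/\sqrt{A_q}\big]+O(x)$.*

*(c) If $k_q=n_q^*(1+o(1))$, $\iota=1+o(1)$, and $I_q(t_0,k_q)=\iota+O(x/B)$, then task $q$ is pinned.*

*Proof.* For a law $F$ on $\mathcal Z_q$, let $V_F(\lambda)=\mathrm{Var}_F(Y-\lambda S)$ and $A(F)=\min_{[0,1]}V_F$. Put $\delta=|F-P_q|$. Then

$$
V_F(\lambda_q^*)=A_q(1+2E_F\phi_q)+O(\delta^2).
$$

If $S_q$ is constant, $V_F$ does not depend on $\lambda$. Otherwise $V_{P_q}(\lambda)-A_q\ge\mathrm{Var}(S_q)(\lambda-\lambda_q^*)^2$ on $[0,1]$, and $V_F-V_{P_q}$ is $C\delta$-Lipschitz. In both cases $0\le V_F(\lambda_q^*)-A(F)\le C\delta^2$. Hence

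$$
\sqrt{A(F)/A_q}=1+E_F\phi_q+O(|F-P_q|^2). \tag{10}
$$

For the empirical law this gives $(\widehat A_{q,s}/A_q)^{1/2}=1+M_q(s)/s+O(x/s)$, which proves (b).

For (a), the last expression is at least $3/4$ when $s\ge C_0x$, for a suitable constant $C_0$. When $s<C_0x$, the radius alone gives

$$
I_q(t,s)\ge cB\sqrt{\ln B}\,(C_0a_0L)^{-3/2}=c(C_0a_0)^{-3/2}.
$$

This is at least $3/2$ for small $a_0$.

For (c), first let $s\ge n_q^*/2$. Both partial derivatives of $n_q^*r$ are $O(\eta)$ in the relevant range. Comparing (b) at $(t,s)$ and at $(t_0,k_q)$ gives

$$
s(I_q(t,s)-\iota)=\iota(k_q-s)+O\Big(x+\sqrt{x|s-k_q|}+\sqrt{x|t-t_0|}\Big).
$$

For any fixed $\epsilon>0$, the error is at most $|s-k_q|/4+\epsilon|t-t_0|+C_\epsilon x$. Since $c_{\min}/4\le B/s\le2/\beta_q$, both (8) and (9) follow. If $s<n_q^*/2$, part (a) gives $B(I_q-\iota)\ge B/3\ge\kappa k_q$. ∎

**Lemma 2.** *Let $1\le x=o(B)$ and fix a task $j$ with $k_j>K$. Suppose every $q\ne j$ is pinned and has $k_q\ge\underline t$. Suppose task $j$ satisfies (8), and satisfies (9) at $s=k_j$. Let $t^*$ be the time at which $j$ is selected while holding $k_j$ labels, and suppose this does not happen before $\underline t$. Then $t^*$ exists, and the count vector at that time is $k+O(x)$.*

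*Proof.* Call $n_q-k_q$ the excess of task $q$. At time $t$ the excesses sum to $t-t_0$. Consider a time $t\le\min\{t^*,\bar t\}$ at which the selected task has excess $p\ge0$. Then $t\ge\underline t$.

If $t<t_0$, some task has excess at most $-(t_0-t)/Q$. Comparing its index with that of the selected task gives $\kappa p+\kappa(t_0-t)/Q\le2\Delta(t)$. Hence

$$
p+(t_0-t)/(2Q)\le Cx. \tag{11}
$$

If $t\ge t_0$ and $p$ is the largest excess, then $t-t_0\le Qp$. Task $j$ has nonpositive excess, and comparison with it gives $\kappa p\le2\Delta(t)\le Cx+\kappa p/2$.

The largest excess rises only when a task attaining it is selected. It therefore stays below $Cx$ until $\min\{t^*,\bar t\}$, which forces $t^*\le t_0+Cx$. By (11), $t^*\ge t_0-Cx$. The excesses at $t^*$ are at most $Cx$ and sum to $O(x)$, so all are $O(x)$. ∎

Put

$$
\nu_q=n_q^*\Big[1+r\big(\textstyle\sum_jn_j^*,\,n_q^*\big)/\sqrt{A_q}\Big]=n_q^*+O(B\eta).
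$$

An integer vector $k\in[1,\bar t]^Q$ is *balanced within $y$* if there is a real $\tau$ such that

$$
\Big|\sum_qc_qk_q-B\Big|\le y,\qquad |k_q-M_q(k_q)-\nu_q-\beta_q\tau|\le y\quad\text{for all }q .
$$

**Lemma 3.** *Let $\ln B\le x\le a_0L$ and $X\le x$.*

*(a) If $k$ is balanced within $O(x)$, then $k=n^*+O(\sqrt{Bx})$ and $N=k+O(x)$.*

*(b) For a constant $C_1$, the vector $N$ is balanced within $C_1x$, and $|N-n^*|\le C_1\sqrt{Bx}$.*

*Proof.* (a) Balance gives $k_q=n_q^*+\beta_q\tau+O(\sqrt{Bx})$. Multiplying by $c_q$ and summing shows that $\tau=O(\sqrt{Bx})$, which proves the first claim. Lemma 1(b) now gives

$$
k_qI_q(t_0,k_q)=\nu_q+M_q(k_q)+O(x)=k_q-\beta_q\tau+O(x)=(1-\tau/B)k_q+O(x).
$$

All tasks are thus pinned at level $1-\tau/B$. By Lemma 2, the counts equal $k+O(x)$ at some time. The amount spent at that time is $B+O(x)$, so the stopping time is within $O(x)$ of it.

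(b) Put $U_q(s)=s-M_q(s)$. For integers $|\tau|\le B/2$, let $k_q(\tau)$ be the first $s$ with $U_q(s)\ge\nu_q+\beta_q\tau$. The overshoot is bounded, and $k_q(\tau)=n_q^*+\beta_q\tau+O(\sqrt{Bx})$.

Since $U_q(s+n)-U_q(s)\ge n-C\sqrt{xn}$, we have $0\le k_q(\tau+1)-k_q(\tau)\le Cx$. Thus $\sum_qc_qk_q(\tau)$ crosses $B$ in steps of size $O(x)$, and some $k(\tau)$ is balanced within $O(x)$. Part (a) and the bounded increments of $U_q$ finish the proof. ∎

### B. Proof of Theorem 1

Let $b=a\,d_B$, where $a\in(0,1)$ will be chosen small. Then $b\le a\rho$. The constants in this proof do not depend on $a$.

#### Step I: The Alternative

By (3), there is a group $G\ne\{1\}$ with $m_q\ge m$ for all $q\in G\cup\{1\}$. Put

$$
\psi_q(u)=\ln Ee^{u\phi_q},\qquad \psi_q(u\mid S_q)=\ln E[e^{u\phi_q}\mid S_q].
$$

Since $E\phi_q=0$, we have $\psi_q(u)=O(u^2)$. For $q\in G$, let $u_q$ be the solution near zero of

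$$
u_q-\psi_q(u_q)=-c_qb .
$$

Set $u_1=-\sum_{q\in G}\beta_qu_q/\beta_1$, and set $u_q=0$ for the remaining tasks. Then $\sum_q\beta_qu_q=0$ and $u_1\asymp b$. Define

$$
P_q'=\exp\{u_q\phi_q-\psi_q(u_q\mid S_q)\}\,P_q .
$$

This preserves each $\mu_q$, so $P'\in\mathcal P$. Because $m_1\ge2$, we have $E[\phi_1\mid S_1]=0$. Therefore

$$
\theta_1(P')-\theta_1(P)=u_1E[Y_1\phi_1]+O(b^2)=u_1\frac{E\varepsilon_1^3}{2A_1}+O(b^2), \tag{12}
$$

which is at least $cb$ in absolute value.

#### Step II: The Likelihood Ratio

The likelihood ratio $\Lambda$ of the history under $P'$ relative to $P$ satisfies

$$
\ln\Lambda=\sum_q\big[u_qM_q(N_q)-N_q\psi_q(u_q)\big]+\Gamma,\qquad \Gamma=\sum_q\sum_{i\le N_q}g_q(S_{q,i}),
$$

where $g_q=\psi_q(u_q)-\psi_q(u_q\mid S_q)$.

For each tilted task, the first $m-1$ conditional moments of $\phi_q$ are constant. Hence $|g_q|\le Cb^{\min\{m,4\}}\le Ca/\sqrt B$. Also $Ee^{-g_q}=1$, so $0\le Eg_q\le Ca^2/B$. The sum $\Gamma$ has at most $\bar t$ terms, and the task of each term is chosen before the term is observed. Successive conditioning gives $E\Gamma\ge0$ and $Ee^{2\Gamma}\le e^{Ca^2}$. Thus

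$$
E(e^\Gamma-1)^2\le Ca^2. \tag{13}
$$

Let $W$ be the least $y$ such that $N$ is balanced within $y$. It is a function of the history. Substitute the balance equations into $\ln\Lambda$. The terms in $\tau$ cancel, leaving

$$
\ln\Lambda=\sum_q(u_q-\psi_q(u_q))N_q-\sum_qu_q\nu_q+\Gamma+O(bW).
$$

Counts outside $J$ appear only when $G=J^c$, and then only through $\sum_{q\in G}c_qN_q$. The budget equation expresses this sum in terms of $N_J$, with error at most $W$. We obtain

$$
\ln\Lambda=f_0+\sum_{q\in J}\xi_q(N_q-n_q^*)+\Gamma+O(bW), \tag{14}
$$

with deterministic coefficients $|\xi_q|\le Cb$ and $|f_0|\le C(bB\eta+b^2B)\le CaL$.

#### Step III: Reweighting by the Counts

Let $[\,\cdot\,]$ denote clipping at $\pm C_1\sqrt{a_0BL}$, and put

$$
\omega=\exp\Big\{-f_0-\sum_{q\in J}\xi_q[N_q-n_q^*]\Big\}\le e^{CaL}.
$$

This is a product of positive monotone functions of single counts, each taking finitely many values. It is therefore a nonnegative combination of indicators of $\infty$-boxes. Validity at $P'$ yields

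$$
E\Big[\omega\Lambda\big(\mathbf 1\{\theta_1(P')\notin\mathcal C\}-\alpha\big)\Big]\le0. \tag{15}
$$

We show that $\omega\Lambda$ is close to 1. Let $\mathcal E$ be the event that $W>C_1a_0L$ or $|N-n^*|>C_1\sqrt{a_0BL}$. It depends only on the history, and Lemma 3 gives $\mathcal E\subset\{X>a_0L\}$. Thus $P(\mathcal E)\to0$.

If $X'$ is the scan statistic centered at $P'$, then $X\le2X'+Ca^2L$. Applying (7) under $P'$ shows that, for small $a$,

$$
E[\omega\Lambda\mathbf 1_{\mathcal E}]\le e^{CaL}P'(\mathcal E)\le CB^2e^{CaL-a_0L/2}\to0 .
$$

Off $\mathcal E$ there is no clipping, and $W\le C_1\max\{X,\ln B\}$. By (14), $\omega\Lambda=e^{\Gamma+R}$ there, with $|R|\le Cb\max\{X,\ln B\}$. Since $b\ln B\to0$, (7) shows that $(e^{|R|}-1)\mathbf 1_{\mathcal E^c}\to0$ in $L^2$. With (13) and Cauchy–Schwarz, this gives

$$
E|\omega\Lambda-1|\le Ca+o(1).
$$

Now (15) implies $P(\theta_1(P')\notin\mathcal C)\le\alpha+Ca+o(1)$. Validity at $P$ gives $P(\theta_1(P)\notin\mathcal C)\le\alpha$. The interval therefore contains both means with probability at least $1-2\alpha-Ca-o(1)$. Choose $a$ with $Ca<\zeta$ and apply (12). ∎

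### C. Proof of Theorem 2

For validity, fix $P'\in\mathcal P$ and an $h$-box $\mathcal B$. Every table with counts in $\mathcal B$ at which $P'$ is not retained has $P'$-probability at most $(\alpha/D)P'(N_J\in\mathcal B)$. Summing over at most $D$ tables proves (2).

For the length, work on the event $X\le2\ln B$, whose probability tends to one. By Lemma 3, the observed table satisfies $T_q=n_q^*P_q+O(B\eta)$, and its counts $N$ are balanced within $O(\ln B)$. Write $v_q=E\phi_q^2>0$.

Let $P'$ be retained. All bounds below are uniform in $P'$ and in such $T$. Every entry of $T$ is positive, so the array $\ell=(\ln(P_q'(z)/P_q(z)))_{q,z}$ is finite.

Let $\mathcal B$ attain the minimum in (4). For every table $T'$,

$$
P'(\mathbf T=T')=P(\mathbf T=T')\,e^{\langle\ell,T'\rangle}.
$$

If the counts of $T'$ lie in $\mathcal B$, then (4) implies

$$
\langle\ell,T'-T\rangle\le C\ln B-\ln P(\mathbf T=T'). \tag{16}
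$$

Choose an integer vector $k=N+O(h)$ such that $k_J$ is a central point of $\mathcal B$ and $\sum_qc_qk_q=B+O(1)$. This is possible because some task lies outside $J$. Any count vector whose $J$-coordinates are $k_J+O(\ln B)$ falls in $\mathcal B$.

We use the method of types (Cover and Thomas 2006, Theorem 11.1.4). It states that $n$ draws from $P_q$ have a given attainable empirical law $F$ with probability at least $(n+1)^{-|\mathcal Z_q|}e^{-n\,\mathrm{KL}(F\|P_q)}$. Together with (7), it gives:

> (★) Fix an integer table equal to $n_q^*P_q+O(B\eta)$. With probability at least $B^{-C}$, an initial segment of stream $q$ has that table and $X_q\le C'\ln B$, for a large constant $C'$.

#### Step I: Retained Laws Are Nearly Tilts

Let $\mathcal V$ be the linear space of arrays $V=(V_q(z))$ satisfying two conditions:

- $\langle1-\phi_q,V_q\rangle=\beta_q\tau$ for all $q$ and some $\tau$;
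- $\sum_{q\in G}c_q\langle1,V_q\rangle=0$ for every group $G$.

Take a unit vector $V\in\mathcal V$, and round to integers the array with components

$$
T_q+(k_q-N_q)(1+\phi_q/v_q)P_q+B\eta V_q .
$$

The middle term moves the totals to $k$ without changing $\langle1-\phi_q,\cdot\rangle$. The last term preserves the totals in $J$, the total cost, and the balance equations.

On streams that begin with these tables, the totals are therefore balanced within $O(\ln B)$. By (★) and Lemma 3(a), with probability at least $B^{-C}$ the policy stops in $\mathcal B$, at a table equal to $T+B\eta V+O(h)$. One such table has probability at least $B^{-C}/D$. Then (16) gives

$$
B\eta\langle\ell,V\rangle\le C\ln B+Ch|\ell| .
$$

This bounds the distance from $\ell$ to $\mathcal V^\perp$. Reading $\mathcal V^\perp$ off the two conditions, we find numbers $u_q$ and $y_G$ such that

$$
\ell_q=u_q(\phi_q-1)+c_qy_{G(q)}+e_q,\qquad \sum_q\beta_qu_q=0,\qquad |e|\le C\eta(1+|\ell|\ln B). \tag{17}
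$$

Here $G(q)$ is the group containing $q$.

#### Step II: Neglecting One Task

We prove that, for every task $j$,

$$
E[\ell_j\phi_j]\le C\rho+o(1)|\ell| . \tag{18}
$$

To do so, we build streams on which $j$ is neglected at first and then receives all remaining labels.

*The streams.* Let $s_0$ be the least $s\ge K$ for which

$$
\frac{n_j^*}{s\sqrt{A_j}}\;r\Big(s+\sum_{q\ne j}k_q,\ s\Big)\le1,
$$

and let $\iota$ be the left side at $s_0$. Then $s_0\asymp L$ and $\iota=1+O(1/L)$. Put $t_0=s_0+\sum_{q\ne j}k_q$.

For $q\ne j$, we want $I_q(t_0,k_q)=\iota+O(\ln B/B)$. By Lemma 1(b), it suffices that $X_q=O(\ln B)$ and that $M_q(k_q)$ be within $O(1)$ of a prescribed number $\sigma_q=O(B\eta)$. Apply (★) to a rounding of $(k_q+\sigma_q\phi_q/v_q)P_q$ with total $k_q$. With probability at least $B^{-C}$, all these tasks are then pinned, with $x=O(\ln B)$.

For task $j$, choose two pairs $z,z'$ with the same prediction and different labels. Let its stream open with $s_0$ copies of $z$, followed by $s_0$ copies of $z'$. This has probability at least $e^{-CL}$.

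Require the rest of stream $j$ to have scan statistic at most $2\ln B$ when centered at the law $F=(1+\rho\phi_j)P_j$. This event has $F$-probability at least $1/2$. On it, the log-likelihood ratio of $F$ to $P_j$ is at most $\rho(\bar t\rho v_j+CB\eta)\le CL$. The whole construction thus has $P$-probability at least $e^{-CL}$.

*The neglect phase.* We apply Lemma 2 with $s_0$ in place of $k_j$. For $s\le s_0$ the sample variance of task $j$ is zero. Hence, for $t\in[\underline t,\bar t]$,

$$
I_j(t,s)\ge\frac{s_0}{s}I_j(t,s_0),\qquad B|I_j(t,s_0)-\iota|\le\frac{C|t-t_0|}{\ln B}.
$$

These inequalities give (8), and (9) at $s_0$.

At times $s_0\le t<\underline t$ we have $I_j(t,s_0)\le1+o(1)$, while the other indices are at least $3/2$ by Lemma 1(a). So $t^*\ge\underline t$, and Lemma 2 applies. At time $t^*$ the other tasks hold $k_q+O(\ln B)$ labels. Task $j$ is selected, with index $\iota^*=I_j(t^*,s_0)=1+O(1/L)$.

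*The catch-up phase.* We claim that $j$ is selected from $t^*$ until the budget ends. While this continues, its count $s$ is at most $k_j+O(\ln B)\le n_j^*(1+C\eta)$. The other indices change only through time, so they are at most

$$
\iota^*+C(s-s_0)B^{-3/2}\le1+CB^{-1/2}. \tag{19}
$$

First let $s=(1+\chi)s_0$ with $0<\chi\le1$. Then $\widehat A_{j,s}\ge c\chi$. The variance part of the index is at least $c\sqrt\chi\,B/L$, and the radius part is at least $\iota^*(1-C\chi)$. Thus $I_j\ge\iota^*+\chi$, which exceeds the left side of (19).

Now let $s>2s_0$. Split the residual sum of squares between the first $2s_0$ pairs and the rest. Since $A(\cdot)$ is Lipschitz,

$$
(s-1)\widehat A_{j,s}\ge cs_0+(s-2s_0)A(F)-CB\eta .
$$

Here $B\eta=o(s_0)$, and (10) gives $A(F)=A_j(1+2\rho v_j+O(\rho^2))$. Thus $\widehat A_{j,s}\ge c$. It follows that $I_j\ge2$ for $s\le c'B$, with $c'$ a small constant.

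For $s>c'B$ we have $s_0/s=O(\rho^2)$ and $n_j^*/s\ge1-C\eta$. Hence $I_j\ge1+\rho v_j/2$. Both bounds exceed (19), which proves the claim.

*The terminal table.* The policy stops with counts $k+O(\ln B)$, and hence in $\mathcal B$. Its table satisfies

$$
T_j'-T_j=B\rho\,\beta_j\phi_jP_j+O(L),\qquad T_q'-T_q=O(B\eta)\quad(q\ne j).
$$

One such table has probability at least $e^{-CL}/D$. Apply (16) and divide by $B\rho\beta_j$. Since $L/(B\rho)=\rho$, this proves (18).

#### Step III: From Tilts to Length

Each $\ell_q$ takes a nonnegative and a nonpositive value, because $Ee^{\ell_q}=1$. By (17), it follows that $|\ell_q|\le C(|u_q|+|e|)$. Since $\eta\ln B\to0$, we obtain $|\ell|\le C(|u|+\eta)$.

Substituting (17) in (18) gives $u_jv_j\le C\rho+o(1)|u|$ for every $j$. Because $\sum_j\beta_ju_j=0$, these one-sided bounds imply

$$
|u|\le C\rho,\qquad\text{and then}\qquad |e|\le C\eta. \tag{20}
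$$

The laws $P_q'$ and $P_q$ have the same prediction marginal, so $E[e^{\ell_q}\mid S_q]=1$. With $\psi_q$ as in Appendix B, (17) yields

$$
\psi_q(u_q\mid S_q)=u_q-c_qy_{G(q)}+O(\eta)
$$

at every value of $S_q$. If $m_q<\infty$, the first $m_q-1$ conditional cumulants of $\phi_q$ are constant and the next one is not. Subtracting the equations for two suitable values of $S_q$ gives $|u_q|^{m_q}\le C\eta$.

The unconditional identity $Ee^{\ell_q}=1$ gives

$$
c_qy_{G(q)}=u_q-\psi_q(u_q)+O(\eta)=u_q(1+o(1))+O(\eta).
$$

Hence $|u_q|\le C(|u_{q'}|+\eta)$ for tasks $q,q'$ in the same group. With the convention $1/\infty=0$, every $q\in G$ satisfies

$$
|u_q|\le C\eta^{1/\min_{q'\in G}m_{q'}} .
$$

Finally, $|u_1|\le C\sum_{q\ne1}|u_q|$. Combining these bounds with (3) and (20) gives $|u_1|\le C\eta^{1/\min\{m,3\}}$. Every retained law therefore satisfies

$$
|\theta_1(P')-\theta_1(P)|\le C|\ell_1|\le C\eta^{1/\min\{m,3\}}. \qquad ∎
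$$

### D. Proof of Proposition 1

Eliminating $\tau$ from (5) by the budget equation gives

$$
N_q=\bar\nu_q+M_q(N_q)-\beta_q\sum_jc_jM_j(N_j)+O_P(\ln B),
$$

where $\bar\nu_q$ is deterministic. On $X\le2\ln B$, replacing $N_q$ by $\lfloor n_q^*\rfloor$ changes the sum of any fixed centered function by $o(\sqrt B)$. The ordinary central limit theorem therefore applies jointly to such sums and to $(N-\bar\nu)/\sqrt B$.

(a) The PPI++ error is the sample mean of $\varepsilon_1$, up to $o_P(B^{-1/2})$. Its Wald statistic and $(N_1-\bar\nu_1)/\sqrt B$ have a centered bivariate normal limit with covariance

$$
\sqrt{\beta_1}\,(1-c_1\beta_1)\,\frac{E\varepsilon_1^3}{2A_1^{3/2}}\ne0 .
$$

Given that the second coordinate is below $-y$, the first diverges in probability as $y\to\infty$.

(b) Since $\hat f\to f$ in probability on a finite set, $\tilde\theta_1-\theta_1$ is the sample mean of $Y-f(S)$, up to $o_P(B^{-1/2})$. This variable has mean zero and variance (6). It also satisfies

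$$
E[(Y-f(S))\phi]=E\,\mathrm{Cov}(Y,\phi\mid S)-\gamma\,\mathrm{Var}\,g(S)=0 .
$$

Its Wald statistic is thus asymptotically independent of $(N-\bar\nu)/\sqrt B$. All limiting marginals are continuous, so Pólya's theorem gives uniformity over boxes. ∎
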